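# Private Matrix Completion at the Noise Level: Minimax Rates and Exact Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider completing an incoherent rank-$r$ matrix with $n$ users and $m$ items under user-level joint differential privacy. Each rating is observed with probability $p$ and noise of level $\tau$. For bounded incoherence and condition number, we show that the optimal root mean squared error is, up to logarithmic factors,
$$\tau\sqrt{\frac r{pm}}+\tau\,\frac{r}{\varepsilon n}\sqrt{\frac mp},$$
provided that $pm$ and $\varepsilon pn$ are $\widetilde\Omega(r^2)$ and this error is polylogarithmically smaller than the size of the ratings. The cost of privacy thus vanishes with the noise. In the noiseless setting of Private Alternating Least Squares (Chien et al., 2021), we obtain zero error from $\widetilde O(r)$ ratings per user and $\widetilde O(r/(\varepsilon p))$ users, for every condition number. This number of users is optimal up to logarithmic factors.

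## 1 Introduction

Let $M\in\mathbb R^{n\times m}$ be a rank-$r$ matrix holding the preferences of $n$ users for $m$ items. Each entry is revealed with probability $p$, possibly with noise, and the task is to estimate all of $M$. Since rows are personal data, we require *user-level joint differential privacy* (joint DP): the predictions given to everyone else must reveal almost nothing about the row of any one user.

Private recommendation goes back to McSherry & Mironov (2009), and Jain et al. (2018) proved utility guarantees under joint DP for a Frank-Wolfe method. Chien et al. (2021) analyzed a private alternating least squares method, DPALS, on noiseless $\mu$-incoherent matrices of condition number $\kappa$. Their proof gives relative error
$$\widetilde O\Big(\frac{\kappa^6\mu^3r^2}{\varepsilon n}\sqrt{\frac mp}\Big).\tag{1}$$
Their theorem is stated with a further factor $\kappa\sqrt m$; we compare with the stronger form (1). Wang et al. (2023) improved the sample complexity and the error bound, and removed resampling, with a gradient method on the factors. Zha (2024) studied the related trace regression model, protecting single measurements.

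In the analyses of Chien et al. and Wang et al., the privacy noise does not vanish on exactly low-rank data, and the error bounds decay only polynomially in $\varepsilon n$. We remove this loss and determine the error that remains. Our contributions are as follows.

**Error proportional to the noise.** We give an algorithm whose privacy error is $\widetilde O\big(\tau\kappa\mu r\sqrt{m/p}/(\varepsilon n)\big)$, where $\tau$ is the noise level (Theorem 3). It needs $\widetilde O(\mu^4r^2)$ ratings per user and $\widetilde O(\mu^4r^2/(\varepsilon p))$ users. For fixed $\mu,\kappa,r$, this is fewer users than DPALS needs by a factor $\sqrt{pm}$, up to logarithms. No initialization is required.

**Exact recovery.** Without noise, a simpler procedure returns $M$ exactly. Its sample sizes are linear in $r$ and independent of $\kappa$ (Theorem 5 and Table 1).

**Matching lower bounds.** Up to logarithmic factors, the error in Theorem 3 is optimal for bounded $\kappa$, and the number of users in Theorem 5 is optimal (Theorem 6). The lower bounds cover every joint DP algorithm.

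*Table 1. Requirements for relative Frobenius error $\zeta$ on noiseless data, omitting logarithms. The first row is as reported by Chien et al. and does not assume incoherence.*

| Method | Ratings per user | Number of users |
|---|---|---|
| Frank-Wolfe (Jain et al., 2018) | $\sqrt m$ | $m^{5/4}/(\zeta^5\varepsilon)$ |
| DPALS (Chien et al., 2021) | $\mu^6\kappa^{12}r^6$ | $\kappa^6\mu^3r^2\sqrt{pm}/(\zeta\varepsilon p)$ |
| **Theorem 3** (any $\zeta>0$; tolerates noise) | $\mu^4r^2$ | $\mu^4r^2/(\varepsilon p)$ |
| **Theorem 5** ($\zeta=0$) | $\mu^2r$ | $\mu^2r/(\varepsilon p)$ |
| **Lower bound** (small constant $\zeta$) | | $\mu^2r/(\varepsilon p)$ |

**A certificate of stability under deletion.** Our main tool is a checkable condition on a nuclear-norm regularized estimate. It bounds the effect of deleting a user by the size of that user's residual, and it still holds, slightly weakened, after the deletion (Lemma 2). The same lemma drives the privacy proof and the utility proof.

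This design builds on several earlier ideas. Testing stability before a release is due to Dwork & Lei (2009). Brown et al. (2024) calibrate noise to residuals in linear regression. Ghazi et al. (2023) use deletion sensitivity for user-level privacy, by searching over many subsets of users; our certificate avoids such a search. Our subsampling step is a one-sided form of privacy amplification (Kasiviswanathan et al., 2011). A related use of subsampling, for scores that are monotone under deletion, appears in arXiv:2612.50950.

## 2 Background

### 2.1 Notation

We write $A_i$ for the $i$-th row of $A$, $\sigma_k(A)$ for its $k$-th singular value, and $A^+$ for its pseudoinverse. The spectral (or Euclidean), Frobenius, nuclear and max norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. Also $\|A\|_{2,\infty}=\max_i\|A_i\|$, and $\circ$ is the entrywise product. The letters $C,c$ denote positive universal constants that may change between occurrences.

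Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $L=\lceil20\log(mn/\delta)\rceil$. For $1<\varepsilon<\log(1/\delta)$, running our algorithms with $\varepsilon=1$ loses only a logarithmic factor.

### 2.2 Matrix Completion, Nuclear-Norm Regularization

**Assumption 1 (incoherence).** $M=U^*\Sigma^*V^{*\top}$ has rank $r$, its nonzero singular values lie in $[\sigma,\kappa\sigma]$, and
$$\|U^*\|_{2,\infty}\le\mu\sqrt{r/n},\qquad\|V^*\|_{2,\infty}\le\mu\sqrt{r/m}.$$

**Assumption 2 (random observations).** Each pair $(i,j)$ belongs to $\Omega$ independently with probability $p$. On $\Omega$ we observe $Y=M+E$. The entries of $E$ are independent of each other and of $\Omega$, and $\mathbb Ee^{xE_{ij}}\le e^{x^2\tau^2/2}$ for all real $x$.

The setting of Chien et al. is $\tau=0$. We measure error by $\mathrm{RMSE}=\|\widehat M-M\|_F/\sqrt{mn}$.

For a set $S$ of users and weights $w\in[0,1/p]^{S\times m}$, let $\|H\|_w^2=\sum w_{ij}H_{ij}^2$. For $\lambda>0$, consider
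$$\min_{X\in\mathbb R^{S\times m}}\ \tfrac12\|X-Y\|_w^2+\lambda\|X\|_*.\tag{2}$$
Unless stated otherwise, $w_{ij}=\mathbf 1\{(i,j)\in\Omega\}/p$. The *residual* of $X$ is $R=w\circ(Y-X)$. A matrix with compact SVD $X=U\Sigma V^\top$ is a minimizer exactly when $R\in\lambda\partial\|X\|_*$, that is,
$$R=\lambda UV^\top+W,\qquad U^\top W=0,\quad WV=0,\quad\|W\|\le\lambda.\tag{3}$$
If $X$ has rank $r$, then $\|W\|=\sigma_{r+1}(R)$. The tangent space $T$ at $X$ consists of the matrices $H_1V^\top+UH_2^\top$, and we may always take $V^\top H_2=0$.

### 2.3 Joint Differential Privacy

Two distributions are *$(\varepsilon,\delta)$-close* if each gives every event at most $e^\varepsilon$ times its probability under the other, plus $\delta$.

**Definition 3 (Kearns et al., 2014).** An algorithm with one output per user is *$(\varepsilon,\delta)$-joint DP* if, for every data set and every user $i$, the joint laws of the other users' outputs with and without user $i$ are $(\varepsilon,\delta)$-close.

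Algorithm parameters, including $n$, are public and do not change when a user is removed. Joint DP holds whenever a DP message is published and each user's output depends only on that message and her own data.

## 3 Private Completion by Certified Subsampling

Fix positive parameters $\lambda,a,\rho,s$.

**Definition 4 (regularity).** For $h\ge0$, a minimizer $X=U\Sigma V^\top$ of (2) is *$h$-regular* if it has rank $r$ and

- (R1) $\sigma_r(X)\ge(2-h)s$;
- (R2) $\|U\|_{2,\infty}\le(1+h)a$;
- (R3) $\|R\|_{2,\infty}\le(1+h)\rho$;
- (R4) $\sigma_{r+1}(R)\le(1+h)\lambda/4$;
- (R5) $\|H\|_w\ge\frac{2-h}4\|H\|_F$ for all $H\in T$.

### 3.1 Algorithm

Let $q=\varepsilon/(14L)$ and $\gamma=4C_1\sqrt L\,a\rho/s$, where $C_1$ is the constant of Lemma 2.

> **Algorithm 1.**
>
> 1. Assign each user to one of two halves by a public fair coin.
> 2. For each half, run $L$ independent trials:
>    - Form $S$ by keeping each user of that half with probability $2q$. Keep $S$ secret.
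>    - Compute a minimizer $X=U\Sigma V^\top$ of (2) on $S$. If it is not $1$-regular, publish $\bot$.
>    - Otherwise let $h(S)$ be the least $h\ge0$ for which it is $h$-regular. With probability $\frac12e^{-Lh(S)}$, publish $VV^\top+G$, where $G$ has i.i.d. $\mathcal N(0,\gamma^2)$ entries. With the remaining probability, publish $\bot$.
> 3. User $i$ symmetrizes the first matrix published by the *other* half and computes its top $r$ eigenvectors $\widetilde V$. She outputs the least squares fit $\widehat M_i$ to her own ratings within the span of $\widetilde V$. If no matrix was published, she outputs $0$.

### 3.2 Computational Complexity

The algorithm solves $2L$ convex programs. Each certificate needs the singular values of $X$, of $R$, and of the sampling map restricted to $T$. Each user solves a least squares problem in $r$ variables. We work in exact arithmetic with exact convex minimization, and do not analyze bit complexity.

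### 3.3 Privacy Guarantee

Write $\xi=a/\sqrt p+\lambda/s$.

**Theorem 1 (Privacy guarantee).** *If $\xi\le1/(C_1L)$, then Algorithm 1 is $(\varepsilon,\delta)$-joint DP.*

This holds for arbitrary data. It rests on the following deterministic lemma. Both are proved in Appendix A.

**Lemma 2 (Deletion).** *There is a universal constant $C_1$ with the following property. Let $\xi\le1/C_1$ and $h\le1$, and let $X$ be an $h$-regular minimizer of (2), for any $Y$ and any weights in $[0,1/p]$. Then $X$ is the only minimizer.*

*Moreover, let $X_-$ be $X$ with one row deleted, and let $X'$ be any minimizer of the problem without that row. Then $X'$ is $(h+C_1\xi)$-regular, and*
$$\|X'-X_-\|_F\le C_1a\rho,\qquad\|P'-P\|_F\le C_1a\rho/s,$$
*where $P$ and $P'$ project onto the row spaces of $X$ and $X'$.*

## 4 Utility Guarantee

Define
$$\mathcal E_{\rm stat}=\tau\sqrt{\frac r{pm}},\qquad\mathcal E_{\rm priv}=\tau\,\frac{\mu r}{\varepsilon n}\sqrt{\frac mp},\qquad\omega=\sigma\sqrt{\frac r{mn}}.$$
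Here $\omega$ is the scale of the ratings: predicting zero has RMSE between $\omega$ and $\kappa\omega$.

**Theorem 3 (Utility guarantee).** *There are universal constants $K,C_0,C$ such that the following holds. Let $\tau>0$ and suppose that*
$$pm\ge C_0\mu^4r^2L^2,\qquad\varepsilon pn\ge C_0\mu^4r^2L^3,\qquad\sqrt L\,\mathcal E_{\rm stat}+L^2\mathcal E_{\rm priv}\le\frac{\omega}{C_0L}.\tag{4}$$
*Run Algorithm 1 with*
$$\lambda=K\tau\sqrt{\frac{(2qn+m)L}p},\qquad a=\mu\sqrt{\frac{8r}{qn}},\qquad\rho=K\tau\sqrt{\frac{mL}p},\qquad s=\frac{\sigma\sqrt q}4.$$
*Then the algorithm is $(\varepsilon,\delta)$-joint DP. Under Assumptions 1 and 2, with probability at least $1-(mn)^{-10}$,*
$$\mathrm{RMSE}\le C\mathcal B\quad\text{and}\quad\|\widehat M-M\|_\infty\le C\mu^2\sqrt{rL}\,\mathcal B,\qquad\text{where }\ \mathcal B=\sqrt L\,\mathcal E_{\rm stat}+\kappa L^2\mathcal E_{\rm priv}.$$

**Remark 1.** The parameter $\tau$ need only be an upper bound on the noise level. On noiseless data it can be taken arbitrarily small, so any accuracy is reached without additional users. By contrast, (1) needs $n$ proportional to $1/\zeta$ for relative error $\zeta$.

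**Remark 2.** Up to logarithms, the last condition in (4) says that the target error is below $\omega$. Theorem 6(a) shows that an error much smaller than $\omega$ is impossible otherwise.

**Remark 3.** Chien et al. (2021, Remark 5) conjectured that the error of DPALS is tight in $m$ and $\varepsilon n$. Read as a lower bound for completion under their assumptions, this is false. A term of order $\sqrt{m/p}/(\varepsilon n)$ is unavoidable, but it multiplies the noise level rather than the size of the ratings.

**Proof sketch.** By the next lemma, every trial is $0$-regular with high probability, and so publishes with probability $1/2$. The Gaussian noise rotates the estimated row space by $O(\gamma\sqrt m)$, which gives $\mathcal E_{\rm priv}$. The users' regressions give $\mathcal E_{\rm stat}$. Using only $qn$ users costs about $\tau\sqrt{r/(pqn)}$, which up to logarithms is at most the geometric mean of these two terms. Appendix B has the full proof.

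**Lemma 4.** *There are universal constants $K_0,C$ such that the following holds for all $K\ge K_0$. Let $A\in\mathbb R^{N\times m}$ have rank $r$, and let its matrices of left and right singular vectors have row norms at most $\alpha$ and $\beta$. Observe $A$ as in Assumption 2. Suppose that $L\ge10\log(N+m)$ and that, for some $\nu\ge\sqrt{(N+m)L/p}$,*
$$\alpha\beta\nu\le1/K,\qquad K\tau\nu\le\lambda\le\sigma_r(A)/K.$$
*With probability at least $1-e^{-L}$, problem (2) has a unique minimizer $X=U\Sigma V^\top$. It has rank $r$, and with $P=VV^\top$:*

*(a) $\sigma_r(X)\ge\sigma_r(A)-2\lambda$, $\|U\|_{2,\infty}\le2\alpha$ and $\|V\|_{2,\infty}\le2\beta$;*

*(b) $\sigma_{r+1}(R)\le\lambda/4$, and $\|H\|_w^2\ge\frac12\|H\|_F^2$ for $H\in T$;*

*(c) $A(I-P)$ has spectral norm at most $C\lambda$ and column norms at most $C\lambda\beta$;*

*(d) $\|R\|_{2,\infty}\le C\sqrt{m/p}\,(\tau\sqrt L+\lambda\alpha\beta)$.*

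Results of this kind were proved by Chen et al. (2020), using a leave-one-out analysis of a nonconvex proxy and a sample size polynomial in $\kappa$. We also argue by leaving one row out, but apply Lemma 2 directly to the convex program. This covers every aspect ratio and avoids $\kappa$.

### 4.1 Exact Recovery

Without noise, disjoint groups of users recover exactly the same row space. Subsample-and-aggregate (Nissim et al., 2007) with a stability test (Thakurta & Smith, 2013) then suffices. Singhal & Steinke (2021) used stability to learn an exact subspace from fully observed points. We combine these known tools with the following result.

> *(Chen, 2015, Theorem 1.)* There are universal $c_0,c_1,c_2>0$ with the following property. If $p\min(N,m)\ge c_0\mu^2r\log^2(N+m)$, then a $\mu$-incoherent rank-$r$ matrix of size $N\times m$ is the unique minimum nuclear norm completion of its observed entries, with probability at least $1-c_1(N+m)^{-c_2}$.

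> **Algorithm 2.**
>
> 1. Assign users publicly, independently and uniformly to $k=\lceil10L/\varepsilon\rceil$ groups.
> 2. Each group votes for the row space of its minimum nuclear norm completion. Ties are broken by a fixed rule.
> 3. Let $v$ be the multiplicity of the most frequent vote. Publish that subspace if $v+\mathrm{Lap}(1/\varepsilon)>0.7k$, and $\bot$ otherwise.
> 4. Each user outputs her least squares fit within the published subspace, or $0$ if there is none.

**Theorem 5 (Exact recovery).** *Algorithm 2 is $(\varepsilon,\delta)$-joint DP. Suppose that Assumptions 1 and 2 hold with $\tau=0$, and that for a large enough universal $C_0$,*
$$pm\ge C_0\mu^2r\log^2(m+n),\qquad\varepsilon pn\ge C_0\mu^2rL\log^2(m+n).$$
*Then $\widehat M=M$ with probability at least $1-(mn)^{-10}$.*

Algorithm 2 needs no knowledge of $r,\mu,\kappa,\sigma$ or $p$. Its analysis relies on exact agreement between votes, so it gives no guarantee under noise.

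## 5 Lower Bounds

**Theorem 6 (Lower bounds).** *Let $\mu\ge3$, $\kappa\ge2$, $n\ge\mu^2r$, $m\ge r$, $p\le1/2$ and $\delta\le\varepsilon/\sqrt m$. Let the noise be $\mathcal N(0,\tau^2)$ with $\tau\ge0$. Every $(\varepsilon,\delta)$-joint DP algorithm has the following properties, where $M$ ranges over the matrices satisfying Assumption 1.*

*(a) For some $M$, with probability at least $c$, $\ \mathrm{RMSE}\ge c\min\{\omega,\ \mathcal E_{\rm stat}+\mathcal E_{\rm priv}\}$.*

*(b) If $\varepsilon pn\le\mu^2r/100$, then for some $M$, with probability at least $c$, $\ \mathrm{RMSE}\ge c\,\omega$.*

*(c) If $\tau=0$ and $\Pr[\widehat M=M]\ge0.9$ for every $M$, then $\varepsilon pn\ge\frac18\mu^2r\log\frac{\varepsilon}{2\delta}$.*

The term $\mathcal E_{\rm stat}$ is the familiar non-private rate (Koltchinskii et al., 2011). For $\mathcal E_{\rm priv}$ we use the score attack of Cai et al. (2023), a form of fingerprinting (Bun et al., 2014). Under joint DP a user's output may depend arbitrarily on her own data, so we attack only the items she has not rated. The proof is in Appendix C.

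## 6 Conclusion

For well-conditioned incoherent matrices satisfying (4), we have determined the error of joint DP matrix completion up to logarithmic factors. Without noise, we have also determined the number of users needed, for every condition number. Two gaps remain in the noisy case: the sample sizes in (4) are quadratic in $\mu^2r$, and the privacy term has a factor $\kappa$ that the lower bound lacks. We have not optimized constants or logarithms, and make no claim about empirical performance.

## A Proof of Theorem 1

### A.1 Approximate Optimality

We begin with a dual certificate argument in the style of Candès & Plan (2010).

**Lemma 7.** *Let $X_0$ have tangent space $T$ and residual $R_0$, and suppose $\|H\|_w\ge\|H\|_F/8$ on $T$. Let $\Psi\in\lambda\partial\|X_0\|_*$, and suppose its component in $T^\perp$ has spectral norm at most $\lambda/2$. If $\|R_0-\Psi\|_F\le\eta\le\lambda\sqrt p/36$, then every minimizer $X_1$ of (2), with residual $R_1$, satisfies*
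$$\|X_1-X_0\|_F\le256\eta,\qquad\|R_1-R_0\|_F\le16\eta/\sqrt p.$$

*Proof.* Write $H=X_1-X_0=H_T+H_\perp$, so that $R_0-R_1=w\circ H$. Let $\mathrm{sgn}(H_\perp)$ be $H_\perp$ with its nonzero singular values replaced by $1$. Then $\Psi+\frac\lambda2\mathrm{sgn}(H_\perp)\in\lambda\partial\|X_0\|_*$. Monotonicity of the subdifferential gives $\langle R_1-\Psi-\frac\lambda2\mathrm{sgn}(H_\perp),H\rangle\ge0$, and hence
$$\|H\|_w^2+\tfrac\lambda2\|H_\perp\|_F\le\eta\|H\|_F.\tag{5}$$
Since $\|H_T\|_F\le8\|H\|_w+8\|H_\perp\|_F/\sqrt p$, we obtain
$$\|H\|_F\le8\|H\|_w+\frac{18\eta}{\lambda\sqrt p}\|H\|_F\le8\|H\|_w+\tfrac12\|H\|_F.$$
Thus $\|H\|_F\le16\|H\|_w$, and (5) gives $\|H\|_w\le16\eta$. Finally, $\|w\circ H\|_F\le\|H\|_w/\sqrt p$. ∎

We also use a standard bound. If $X_0,X_1$ have rank $r$ and row space projectors $P_0,P_1$, then
$$\|P_0-P_1\|_F=\sqrt2\,\|P_0(I-P_1)\|_F\le\sqrt2\,\|X_0-X_1\|_F/\sigma_r(X_0).\tag{6}$$
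The same holds for column spaces.

### A.2 Proof of Lemma 2

Uniqueness is Lemma 7 with $\Psi=R$ and $\eta=0$.

Let a subscript "$-$" denote deletion of row $i$. Put $u=U_i^\top$, so $\|u\|\le2a\le1/2$. Let $B=(I-uu^\top)^{1/2}$. Then $\widetilde U=U_-B^{-1}$ has orthonormal columns, and both $\|B-I\|_F$ and $\|B^{-1}-I\|_F$ are at most $\|u\|^2$. The matrix $X_-=\widetilde UB\Sigma V^\top$ has the same row space as $X$, and
$$\sigma_r(X_-)\ge(1-4a^2)(2-h)s\ge s/2.$$
Its residual in the smaller problem is $R_-$.

*A nearby subgradient.* Take the polar decomposition $B\Sigma=\Gamma O$, with $\Gamma\succ0$ and $O$ orthogonal. We bound $O-I$ as in Li (1997). Transposing gives $O\Sigma=\Gamma B^{-1}$, so
$$\Gamma(O-I)+(O-I)\Sigma=\Gamma(B^{-1}-I)+(B-I)\Sigma.$$
Pass to an eigenbasis of $\Gamma$ on the left. Each entry of $O-I$ is then a convex combination of the corresponding entries of $B^{-1}-I$ and $B-I$. Hence $\|O-I\|_F\le2\|u\|^2$.

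With $W$ as in (3), set
$$\Psi=\lambda\widetilde UOV^\top+(I-\widetilde U\widetilde U^\top)W_-.$$
This lies in $\lambda\partial\|X_-\|_*$, and its second term has norm at most $\lambda/2$ by (R4). We have $R_-=\lambda\widetilde UBV^\top+W_-$. Also $U^\top W=0$ gives $\widetilde U^\top W_-=-B^{-1}uW_i$. Since $\|R_i\|^2=\lambda^2\|u\|^2+\|W_i\|^2$ and $\|R_i\|\le\min(2\rho,\lambda)$,
$$\|R_--\Psi\|_F\le3\lambda\|u\|^2+2\|u\|\|W_i\|\le5\|u\|\|R_i\|\le20a\min(\rho,\lambda).$$

*The tangent space at $X_-$.* Let $H_-=H_1V^\top+U_-H_2^\top$ with $V^\top H_2=0$. Then $\|H_2\|_F\le2\|H_-\|_F$. Inserting $u^\top H_2^\top$ as row $i$ gives an element of $T$, and this row has norm at most $4a\|H_-\|_F$. By (R5),
$$\|H_-\|_w\ge\Big(\frac{2-h}4-4\xi\Big)\|H_-\|_F\ge\tfrac18\|H_-\|_F.\tag{7}$$

*The new minimizer.* For large $C_1$, Lemma 7 applies to $X_-$ and gives
$$\|X'-X_-\|_F\le Ca\min(\rho,\lambda),\qquad\|R'-R_-\|_F\le C\xi\min(\rho,\lambda).$$
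Deleting a row increases neither singular values nor row norms, and $\lambda\le\xi s$. So (R1), (R3) and (R4) hold for $X'$ at level $h+C\xi$. In particular $\sigma_r(X')>0$ and $\sigma_{r+1}(R')<\lambda$, so $X'$ has rank exactly $r$ by (3).

By (6), the row and column projectors of $X'$ are within $Ca\min(\rho,\lambda)/s\le Ca\xi$ of those of $X_-$. This gives the bound on $P'-P$. Together with $\|\widetilde U\|_{2,\infty}\le(1+4a^2)(1+h)a$, it also gives (R2) at level $h+C\xi$.

Finally, the projectors onto the two tangent spaces differ by at most $Ca\xi$ in operator norm. So the constant in (7) drops by at most $Ca\xi/\sqrt p\le C\xi$ on passing to the tangent space at $X'$. This is (R5) at level $h+C\xi$. Taking $C_1$ large enough completes the proof. ∎

### A.3 Privacy Accounting

Fix the public halves, a user $i$, and one trial in her half. Let $\mathbb P_S$ be the law of the trial's output given $S$. We claim that for $i\in S$ and every event $\mathcal F$,
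$$\mathbb P_S(\mathcal F)\le e^2\,\mathbb P_{S\setminus i}(\mathcal F)+2e^{-L}.\tag{8}$$
Every trial publishes $\bot$ with probability at least $1/2$, so $\mathbb P_S(\bot)\le2\mathbb P_{S\setminus i}(\bot)$. It therefore suffices to treat events that exclude $\bot$.

If the minimizer on $S$ is not $(1-1/L)$-regular, such an event has probability at most $\frac12e^{1-L}\le2e^{-L}$. Otherwise Lemma 2 gives $h(S\setminus i)\le h(S)+1/L\le1$. Deleting $i$ thus lowers the publication probability by at most a factor $e$. The two projectors are within $C_1a\rho/s=\gamma/(4\sqrt L)$ in Frobenius norm, so their Gaussian perturbations are $(1,e^{-L})$-close (Dwork & Roth, 2014, Theorem A.1). This proves (8).

Let $\mathbb P_1$ and $\mathbb P_0$ be the laws of the trial with and without user $i$ in the data set. Then $\mathbb P_1=(1-2q)\mathbb P_0+2q\mathbb P_+$, where $\mathbb P_+$ is the law given $i\in S$. Averaging (8) over the rest of the sample gives
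$$(1-2q)\,\mathbb P_0(\mathcal F)\le\mathbb P_1(\mathcal F)\le(1+14q)\,\mathbb P_0(\mathcal F)+4qe^{-L}.$$
So one trial is $(14q,4qe^{-L})$-DP. User $i$ affects $L$ trials, and basic composition shows that the published transcript is $(\varepsilon,\delta)$-DP. Theorem 1 follows. ∎

## B Proofs from Section 4

We use two standard inequalities (see Tropp, 2015). For $d_1\times d_2$ matrices and $\ell\ge\log(d_1+d_2)$, each holds with probability at least $1-e^{-30\ell}$.

- *Bernstein.* If the $S_k$ are independent and centered with $\|S_k\|\le b$, then $\|\sum S_k\|\le C(\sqrt{v\ell}+b\ell)$, where $v=\max\{\|\sum\mathbb ES_kS_k^\top\|,\|\sum\mathbb ES_k^\top S_k\|\}$.
- *Sub-Gaussian series.* If the $B_k$ are fixed and the $x_k$ are independent and $\tau$-sub-Gaussian, then $\|\sum x_kB_k\|\le C\tau\sqrt{v\ell}$, where $v=\max\{\|\sum B_kB_k^\top\|,\|\sum B_k^\top B_k\|\}$.

We take $\ell=L$ except in Section B.3. Write $Z=w\circ E$ and $\Lambda_i=\mathrm{diag}(w_i)$. Suppose that $Q$ has $m$ rows and at most $r+1$ columns, is independent of user $i$'s data, and satisfies $\|Q\|\le C$ and $\|Q\|_{2,\infty}\le C\beta$, where $\beta^2L\le p$. Then with probability at least $1-2e^{-30L}$,
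$$\|Q^\top(\Lambda_i-I)Q\|\le C\beta\sqrt{L/p},\qquad\|Z_iQ\|\le C\tau\sqrt{rL/p}.\tag{9}$$
The first bound is Bernstein's inequality. The second is the series bound conditional on $\Omega$, with $v\le\mathrm{tr}(Q^\top\Lambda_iQ)/p\le Cr/p$.

### B.1 Proof of Lemma 4

In this proof, constants do not depend on $K$. Let $d=N+m$. Since $\alpha^2\ge r/N$ and $\beta^2\ge r/m$, the hypotheses imply
$$\max(\alpha,\beta)\sqrt{rL/p}\le\frac1K,\qquad\tau\sqrt{rL/p}\le\frac{\lambda\min(\alpha,\beta)}K,\qquad p\min(N,m)\ge K^2L.\tag{10}$$
Let $\mathbf 1$ be the all-ones matrix. We work on the event that rows have at most $2pm$ observations, columns have at most $2pN$, and
$$\|E\|_\infty\le C\tau\sqrt L,\qquad\|w-\mathbf 1\|\le C\nu,\qquad\|Z\|\le C\tau\nu\le C\lambda/K.\tag{11}$$
These bounds follow from the two inequalities above, the last one by conditioning on $\Omega$.

We also need a deterministic inequality of the type used by Bhojanapalli & Jain (2014):
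$$|\langle\Delta,(F_1F_2^\top)\circ(F_3F_4^\top)\rangle|\le\|\Delta\|\Big(\sum_i\|F_{1,i}\|^2\|F_{3,i}\|^2\Big)^{1/2}\Big(\sum_j\|F_{2,j}\|^2\|F_{4,j}\|^2\Big)^{1/2}.\tag{12}$$
It holds because the entrywise product factors through the matrices with rows $F_{1,i}\otimes F_{3,i}$ and $F_{2,j}\otimes F_{4,j}$.

**Interpolation.** For $t\in[0,1]$, let $\Delta=t(w-\mathbf 1)$. *Problem $t$* is (2) with weights $w^t=\mathbf 1+\Delta$ and targets $Y^t$ defined by $w^t\circ(Y^t-A)=tZ$. Problem $1$ is the given problem.

For a minimizer $X$ of problem $t$, put $D=X-A$ and $\Xi=tZ-\Delta\circ D$. Then
$$R=\Xi-D,\qquad A+\Xi=X+R=U(\Sigma+\lambda I)V^\top+W.\tag{13}$$
If $X$ has rank $r$, let $P=VV^\top$ and $\Pi=UU^\top$, and let $\phi$ be the largest of
$$\frac{\|\Xi\|}\lambda,\quad\frac{\|\Xi P\|_{2,\infty}}{\lambda\alpha},\quad\frac{\|\Xi^\top\Pi\|_{2,\infty}}{\lambda\beta},\quad\max_i\|P\,\mathrm{diag}(\Delta_i)P\|,\quad\max_j\|\Pi\,\mathrm{diag}((\Delta^\top)_j)\Pi\|.$$
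We show that $\phi$ stays small as $t$ moves from $0$ to $1$.

**Step 1: if $\phi\le1/4$, then (a)–(c) hold for problem $t$.**

By (13), $\|D\|\le2\lambda$ and $\|W\|=\sigma_{r+1}(A+\Xi)\le\lambda/4$. Let $\Pi_A$ project onto the column space of $A$. Again by (13),
$$U=\Pi_AU+(I-\Pi_A)\,\Xi V(\Sigma+\lambda I)^{-1}.$$
Hence $\|U\|_{2,\infty}\le\alpha+\alpha/4+\alpha/4\le2\alpha$. Symmetrically, $\|V\|_{2,\infty}\le2\beta$. This proves (a).

Define
$$J_1=(I-\Pi)DV=(I-\Pi)\Xi V,\qquad J_2=(I-P)D^\top U=(I-P)\Xi^\top U.$$
Both have spectral norm at most $\lambda$. Their row norms are at most $\lambda\alpha$ and $\lambda\beta$ respectively. The matrix $A_0=U^\top AV=\Sigma-U^\top DV$ satisfies $\sigma_r(A_0)\ge(K-4)\lambda\ge\lambda$. Since $A$ has rank $r$,
$$A=AVA_0^{-1}U^\top A=(UA_0-J_1)A_0^{-1}(A_0V^\top-J_2^\top).$$
Expanding gives
$$D=U(U^\top DV)V^\top+UJ_2^\top+J_1V^\top-J_1A_0^{-1}J_2^\top,\qquad A(I-P)=(J_1A_0^{-1}-U)J_2^\top.$$
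So each of $D$ and $A(I-P)$ can be written as
$$\lambda F_1F_2^\top,\qquad\text{with }\ \|F_1\|,\|F_2\|\le C,\quad\|F_1\|_{2,\infty}\le C\alpha,\quad\|F_2\|_{2,\infty}\le C\beta.\tag{14}$$
This proves (c).

To finish (b), let $H=H_1V^\top+UH_2^\top$ with $V^\top H_2=0$. Expand $\|H\|_{w^t}^2-\|H\|_F^2=\langle\Delta,H\circ H\rangle$. By the last two quantities in $\phi$, the two square terms total at most $\frac14\|H\|_F^2$ in absolute value. By (12), the cross term is at most $C\nu\alpha\beta\|H\|_F^2\le\frac14\|H\|_F^2$.

**Step 2: for fixed $t$, with high probability, $\phi\le1/4$ implies $\phi\le1/8$.**

Apply (12) with unit vectors $F_3,F_4$, and use (11) and (14). This gives
$$\|\Xi\|\le\|Z-(w-\mathbf 1)\circ D\|\le C\lambda/K+C\nu\lambda\alpha\beta\le C\lambda/K.\tag{15}$$

Fix a row $i$. Let $X'$ be the minimizer of least Frobenius norm for problem $t$ without row $i$. Let $V'$ be an orthonormal basis of its row space, chosen by a fixed rule, and let $P'=V'V'^\top$. These objects are independent of user $i$'s data.

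By Step 1, $X$ is $0$-regular for the parameters $(a,\rho,s)=(2\alpha,\lambda,K\lambda/4)$. Here (R3) holds because $\|R\|\le\lambda$. These parameters have $\xi\le6/K$, so Lemma 2 shows that $X'$ has rank $r$ and
$$\|X'-X_-\|_F\le C\lambda\alpha,\qquad\|P-P'\|_F\le C\alpha.$$
Choose an orthonormal basis $\widehat V$ of the row space of $X$ with $\|\widehat V-V'\|_F\le\|P-P'\|_F$.

Put $z=A_i(I-P)$ and $z'=A_i(I-P')$. Since $X_i=U_iU_-^+X_-$ and $\|U_-^+\|\le2$,
$$\|X_i(I-P')\|\le4\alpha\|X_--X'\|_F\le C\lambda\alpha^2.$$
Also $\|D_i\|\le C\lambda\alpha$ by (14). Therefore
$$\|z'-z\|=\|X_i(I-P')-D_i(P-P')\|\le C\lambda\alpha^2.$$

Now define the $m\times(r+1)$ matrices
$$Q=\big[\widehat V,\ z^\top/(\lambda\alpha)\big],\qquad Q'=\big[V',\ z'^\top/(\lambda\alpha)\big].$$
We have $\|Q-Q'\|_F\le C\alpha$. By (14), $\|Q\|\le C$ and $\|Q\|_{2,\infty}\le C_2\beta$ for a universal $C_2$. Form $\bar Q$ by projecting each row of $Q'$ onto the ball of radius $C_2\beta$. Projection is nonexpansive, so $\|\bar Q-Q\|_F\le C\alpha$, and $\|\bar Q\|\le C_3$ for a universal $C_3$.

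To define $\bar Q$ on all outcomes, set it to zero whenever $X'$ does not have rank $r$ or the projected matrix has norm above $C_3$. Then $\bar Q$ depends only on the other rows, and (9) applies to it. We work on the event that (9) holds for $\bar Q$.

On this event $\|\Lambda_i^{1/2}\bar Q\|\le C$. By (10) and (11),
$$\|\Lambda_i^{1/2}(Q-\bar Q)\|\le C\alpha/\sqrt p\le C/K,\qquad\|Z_i(Q-\bar Q)\|\le C\lambda\alpha/K.$$
Combining these bounds with (9) and (10) gives
$$\|Q^\top(\Lambda_i-I)Q\|\le C/K,\qquad\|Z_iQ\|\le C\lambda\alpha/K.$$
In particular $\|P\,\mathrm{diag}(\Delta_i)P\|\le C/K$. Moreover $D_i=[D_i\widehat V,\,-\lambda\alpha]\,Q^\top$, and the coefficient vector has norm at most $C\lambda\alpha$. Hence
$$\|\Xi_iP\|\le\|Z_i\widehat V\|+\|D_i(\Lambda_i-I)\widehat V\|\le C\lambda\alpha/K.$$
The hypotheses are symmetric under transposition, so the corresponding bounds hold for every column. Thus $\phi\le C/K\le1/8$.

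**Step 3: induction over $t\in\{0,d^{-3},2d^{-3},\dots,1\}$.**

At $t=0$, the minimizer is $A$ with each nonzero singular value reduced by $\lambda$. It has rank $r$ and $\phi=0$.

Suppose problem $t$ has a rank-$r$ minimizer $X$ with $\phi\le1/8$. In problem $t+d^{-3}$, the residual of $X$ is $R+d^{-3}(Z-(w-\mathbf 1)\circ D)$. By (15), this is within $d^{-5/2}\lambda$ of $R$ in Frobenius norm. Since $1/p\le d$, each weight changes by at most $d^{-2}$. So Lemma 7 applies with $\Psi=R$, and any new minimizer $X^{\rm new}$ satisfies
$$\|X^{\rm new}-X\|_F\le Cd^{-5/2}\lambda,\qquad\|\Xi^{\rm new}-\Xi\|_F\le Cd^{-3/2}\lambda.$$
Recall that $d\ge K^2$ is large. The first bound gives $\mathrm{rank}(X^{\rm new})\ge r$. By (13), this rank equals the number of singular values of $A+\Xi^{\rm new}$ above $\lambda$, which is at most $r$.

By (6), the projectors move by at most $Cd^{-5/2}$. As $\alpha,\beta\ge d^{-1/2}$, the value of $\phi$ increases by at most $C/d\le1/8$. Step 2 then restores $\phi\le1/8$.

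The induction uses at most $Cd^4$ events, each failing with probability at most $e^{-30L}$. The total is below $e^{-L}$. At $t=1$, Step 1 gives (a)–(c), and Lemma 7 gives uniqueness. Finally, $R_i=w_i\circ(E_i-D_i)$ has at most $2pm$ nonzero entries, so (11) and (14) give (d). ∎

### B.2 Proof of Theorem 3

Fix a large $K\ge K_0$ and absorb it into the constants. The constant $C_0$ is chosen last. Put
$$\alpha=a/2,\qquad\beta=\mu\sqrt{r/m},\qquad\nu=\sqrt{(2qn+m)L/p},\qquad\theta=\gamma\sqrt m.$$

**Parameters.** Note that $\tau^2r/(pqn)\le14L\,\mathcal E_{\rm stat}\mathcal E_{\rm priv}\le7(\mathcal E_{\rm stat}^2+L^2\mathcal E_{\rm priv}^2)$. Substituting the parameters therefore gives
$$\frac{\omega\lambda}s=4K\tau\sqrt{L\Big(\frac{2r}{pm}+\frac r{pqn}\Big)}\le C\big(\sqrt L\,\mathcal E_{\rm stat}+L^{3/2}\mathcal E_{\rm priv}\big),\qquad\omega\theta\le CL^2\mathcal E_{\rm priv}.\tag{16}$$
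By (4), each of $\lambda/s$, $\theta$ and $a/\sqrt p$ is at most $c/L$, where $c$ can be made arbitrarily small by increasing $C_0$. Theorem 1 then gives privacy. Also
$$(\alpha\beta\nu)^2=2\mu^4r^2L\Big(\frac2{pm}+\frac1{pqn}\Big)\le\frac1{K^2}.$$

**Every trial is $0$-regular.** Averaging over the public coins, a given sample $S$ contains each user independently with probability $q$. By Bernstein's inequality, with high probability $|S|\le2qn$ and $U_S^{*\top}U_S^*\succeq\frac q2I$.

Then $A=M_S$ has rank $r$ and $\sigma_r(A)\ge2\sqrt2\,s$. Its singular vector matrices have row norms at most $\alpha$ and $\beta$. Moreover, for every user $i\in[n]$,
$$M_i=g_iA,\qquad\text{where }g_i=U_i^*(U_S^*)^+\text{ satisfies }\|g_i\|\le\sqrt{2/q}\,\|U_i^*\|.$$
Apply Lemma 4 conditionally on $S$. Since $\lambda\alpha\beta\le\tau$, part (d) gives (R3) with $h=0$ for large $K$. Parts (a) and (b) give the other conditions. When all trials are $0$-regular, both halves publish a matrix except with probability $2^{1-L}$.

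**The published subspace.** Fix a trial and condition on $P=VV^\top$. Let $\widetilde P=\widetilde V\widetilde V^\top$ be computed from $P+G$. With high probability $\|G\|\le C\theta$, so the Davis–Kahan theorem gives $\|\widetilde P-P\|\le C\theta\le1/2$.

The law of $\widetilde P$ is invariant under conjugation by orthogonal maps that fix the range of $P$ pointwise. So for a fixed row vector $x$ in that range, $x\widetilde P(I-P)$ is spherically distributed in $\ker P$, which has dimension at least $m/2$. Its norm is at most $C\theta\|x\|$. Concentration on the sphere gives, with high probability,
$$\|x\widetilde P(I-P)\|_\infty\le C\theta\|x\|\sqrt{L/m}.\tag{17}$$
Apply (17) to the $r$ columns of $V$ and to each $M_iP$. For each coordinate vector $e_j$, the first application gives
$$\|\widetilde Pe_j\|\le\|Pe_j\|+2\|P\widetilde P(I-P)e_j\|\le2\beta+C\theta\sqrt{rL/m}\le3\beta.$$

Next let $x=M_iP$ and $y=M_i(I-P)=g_iA(I-P)$. The part of $M_i$ outside the published subspace is
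$$f_i:=M_i(I-\widetilde P)=y-y\widetilde P+x(P-\widetilde P)P-x\widetilde P(I-P).$$
Put $b_i=\lambda\|g_i\|+\theta\|M_i\|$. Bounding the four terms by Lemma 4(c), the row norm bounds on $V$ and $\widetilde V$, and (17), we obtain
$$\|f_i\|\le Cb_i,\qquad\|f_i\|_\infty\le C\beta\sqrt L\,b_i.$$

**The user's regression.** Let user $i$ belong to the other half, so that her data are independent of $\widetilde V$ and $f_i$. By (9), $\widetilde V^\top\Lambda_i\widetilde V\succeq\frac12I$ and $\|Z_i\widetilde V\|\le C\tau\sqrt{rL/p}$. Since $f_i\widetilde V=0$, Bernstein's inequality and $pm\ge C_0\mu^2rL^2$ give
$$\|f_i\Lambda_i\widetilde V\|\le C\big(\|f_i\|\beta\sqrt{L/p}+\|f_i\|_\infty\beta L/p\big)\le Cb_i.$$
The error of her least squares fit is
$$\widehat M_i-M_i=-f_i+(f_i\Lambda_i+Z_i)\widetilde V(\widetilde V^\top\Lambda_i\widetilde V)^{-1}\widetilde V^\top.$$
It follows that
$$\|\widehat M_i-M_i\|\le C\big(b_i+\tau\sqrt{rL/p}\big),\qquad\|\widehat M_i-M_i\|_\infty\le C\beta\sqrt L\big(b_i+\tau\sqrt{r/p}\big).$$
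By (16),
$$b_i\le\|U_i^*\|\big(\lambda\sqrt{2/q}+\kappa\sigma\theta\big)\le C\|U_i^*\|\sqrt{mn/r}\;\mathcal B.$$
The two claims now follow from $\sum_i\|U_i^*\|^2=r$ and $\|U_i^*\|\le\mu\sqrt{r/n}$.

Over all trials and users we used at most $CmnL$ events, each failing with probability at most $e^{-L}$. Adding $2^{1-L}$, the total is below $(mn)^{-10}$. ∎

### B.3 Proof of Theorem 5

*Privacy.* Removing a user changes at most one vote, so $v$ changes by at most $1$. If $v>k/2+1$ on either data set, both have the same most frequent vote, and the Laplace mechanism gives privacy. Otherwise each publishes a subspace with probability at most $\Pr[\mathrm{Lap}(1/\varepsilon)>0.2k-1]\le e^{-L}\le\delta$.

*Utility.* Use Bernstein's inequality with $\ell=\log(m+n)$. Except with probability $Cn(m+n)^{-30}$, every $V^{*\top}\Lambda_iV^*$ is invertible, and every group $S$ satisfies
$$\frac n{2k}\le|S|\le\frac{2n}k,\qquad U_S^{*\top}U_S^*\succeq\frac1{2k}I.$$
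For such a partition, each $M_S$ is $2\mu$-incoherent and has the same row space as $M$.

Given the partition, the votes are independent. By Chen's theorem each is correct with probability at least $0.99$, since $m$ is large. Hoeffding's inequality gives at least $0.8k$ correct votes, except with probability $e^{-0.7L}$. The Laplace test then passes, except with probability $e^{-L}$. Given the true row space, invertibility of $V^{*\top}\Lambda_iV^*$ makes each user's fit exact. The failure probabilities sum to less than $(mn)^{-10}$. ∎

## C Proof of Theorem 6

### C.1 Hard Instances

For $k\ge r$, let $F_k\in\mathbb R^{k\times r}$ have as its columns the normalized indicators of $r$ disjoint blocks of size $\lfloor k/r\rfloor$. Its row norms are at most $\sqrt{2r/k}$.

Let $x>0$, and let $\Theta\in\mathbb R^{k\times r}$ have independent symmetric entries in $[-b,b]$, where $b\le c_*x/\sqrt k$ for a small constant $c_*$. Since $\mathbb E\|\Theta\|\le Cb\sqrt k$, we have $\|\Theta\|\le x/2$ except with probability $Cc_*$. In that case $\frac32xF_k+\Theta$ has singular values in $[x,2x]$, and its left singular vector matrix has row norms at most $3\sqrt{r/k}$.

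So each of the following priors satisfies Assumption 1, except with probability $Cc_*$.

- **Family I.** $M=(\frac32\sigma F_n+\Theta)F_m^\top$, with $b\le c_*\sigma/\sqrt n$.
- **Family II.** Let $g=\lceil n/(\mu^2r)\rceil\le2n/(\mu^2r)$, and take $r$ disjoint groups of $g$ users. Each user in group $\ell$ has as her row the $\ell$-th column of $\frac{3\sigma}{2\sqrt g}F_m+\Theta$. All other rows are zero. Here $b\le b_0:=c_*\sigma/\sqrt{gm}$.

After subtracting the known part, an output $\widehat M$ yields estimates of the entries of $\Theta$. In Family I they come from $\widehat MF_m$. In Family II each user in group $\ell$ supplies an estimate of column $\ell$. Clip all these estimates to $[-b,b]$. This does not increase their errors, and makes their average squared error at most $4b^2$.

In each case below, we show that the expected average squared error is at least $c'b^2$, with $c'$ independent of $c_*$. Take $c_*$ small. Then some $M$ satisfying Assumption 1 has expected average squared error at least $c'b^2/2$. By boundedness, that average is at least $c'b^2/4$ with probability at least $c'/16$. On this event,
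$$\mathrm{RMSE}^2\ge c\,\frac{rb^2}m\ \ \text{(Family I)},\qquad\mathrm{RMSE}^2\ge c\,\frac{rgb^2}n\ \ \text{(Family II)}.\tag{18}$$

### C.2 Proof of Part (a)

We may assume $\tau>0$. Give each entry of $\Theta$ the density $b^{-1}\cos^2(\pi u/2b)$ on $[-b,b]$. Its Fisher information is $\pi^2/b^2$.

*The statistical term.* Use Family I with $b=\min(c_*\sigma/\sqrt n,\ \tau/\sqrt p)$. The data have Fisher information $p/\tau^2$ for each entry of $\Theta$. By the van Trees inequality (Gill & Levit, 1995), each entry has mean squared error at least $(p/\tau^2+\pi^2/b^2)^{-1}\ge b^2/11$. So (18) gives $\mathrm{RMSE}\ge c\min(\omega,\mathcal E_{\rm stat})$.

*The privacy term.* Use Family II with
$$b=\min\Big(b_0,\ \frac{\tau\sqrt{m/p}}{32\,\varepsilon g}\Big).$$
Fix a user $i$ in group $\ell$, and let $J$ be the set of items she has not rated. With probability at least $1/2$ we have $|J|\ge m/2$. Condition on such a $J$.

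Let $y\in\mathbb R^J$ be the error of her clipped estimates, so $\|y\|\le2b\sqrt m$. Let $\psi\in\mathbb R^J$ be the score of the prior. For each other user $i'$ in the group, let
$$z_{i'}=\big(\mathbf 1\{(i',j)\in\Omega\}\,E_{i'j}/\tau^2\big)_{j\in J}.$$
Only these users' data depend on $(\Theta_{j\ell})_{j\in J}$, and $\sum_{i'}z_{i'}$ is the score of the likelihood. Integrating by parts in each coordinate gives
$$|J|=\mathbb E\langle y,\psi\rangle+\sum_{i'}\mathbb E\langle y,z_{i'}\rangle.\tag{19}$$

Fix $i'$, write $z=z_{i'}$, and let $y'$ be user $i$'s error when $i'$ is removed. Given $\Theta$ and the data, joint DP makes $\langle y,z\rangle$ and $\langle y',z\rangle$ $(\varepsilon,\delta)$-close. Both are at most $2b\sqrt m\|z\|$ in absolute value. Integrating the tails of their positive and negative parts gives
$$\mathbb E\langle y,z\rangle\le\mathbb E\langle y',z\rangle+2\varepsilon\,\mathbb E|\langle y',z\rangle|+4\delta b\sqrt m\,\mathbb E\|z\|.$$
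The vector $z$ is centered, independent of $y'$, and has covariance $(p/\tau^2)I$. So the right side is at most
$$4b(\varepsilon+\delta\sqrt m)\sqrt{mp}/\tau\le8\varepsilon b\sqrt{mp}/\tau\le m/(4g).$$
Now (19) and the Cauchy–Schwarz inequality give $m/4\le(\mathbb E\|y\|^2)^{1/2}\,\pi\sqrt m/b$. Removing the conditioning, her expected average squared error is at least $b^2/(32\pi^2)$. By (18), $\mathrm{RMSE}\ge c\min(\omega,\mathcal E_{\rm priv})$.

The larger of the two bounds proves (a). ∎

### C.3 Proof of Parts (b) and (c)

Use Family II with $b=b_0$. Fix a user $i$ in group $\ell$ and an item $j$. Let $\mathcal F$ be the event that $i$ has not rated $j$ and that at most $4pg$ other members of her group have. By independence and Markov's inequality, $\Pr[\mathcal F]\ge3/8$.

Condition on any $\Omega$ in $\mathcal F$, and let $t\le4pg$ be the number of these raters. Once they are removed, the data are independent of $\Theta_{j\ell}$.

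For (b), let the entries of $\Theta$ be uniform on $\{-b,b\}$. Removing the $t$ raters changes the law of user $i$'s output by at most $t(e^\varepsilon-1+\delta)\le12\varepsilon pg\le1/4$ in total variation. So on $\mathcal F$ she fails to get the sign of $\Theta_{j\ell}$ with probability at least $1/4$. Her mean squared error on this entry is therefore at least $3b^2/32$. Now (18) gives (b), since $rgb_0^2/n=c_*^2\omega^2$.

For (c), let $\Theta_{j\ell}$ be uniform on $[-b,b]$ and set the other entries to zero. Then Assumption 1 always holds. Without the $t$ raters, user $i$ outputs $M_{ij}$ exactly with probability zero. By group privacy, with them she does so with probability at most
$$\delta\,\frac{e^{t\varepsilon}-1}{e^\varepsilon-1}\le\frac\delta\varepsilon\,e^{4\varepsilon pg}.$$
Overall success probability $0.9$ forces success probability above $1/2$ given $\mathcal F$. Hence $4\varepsilon pg\ge\log(\varepsilon/2\delta)$, and (c) follows from $g\le2n/(\mu^2r)$. ∎
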